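# When Is Density Deconvolution on an Interval Fast? A Capacity Criterion and an Optimal Stopping Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a smooth positive density on a known compact interval from observations with additive errors of known distribution. For errors with a finite moment of some positive order, we prove that a polynomial minimax rate is possible if and only if the level sets of the error characteristic function satisfy a logarithmic capacity condition. When it is possible, maximum likelihood in the Bernstein polynomial model has mean integrated squared error $O(n^{-1+c/s})$ for densities with $s$ derivatives, with $c$ free of $s$. The criterion follows from upper and lower risk bounds in terms of the free boundary of an optimal stopping problem for the Cauchy process. This free boundary also yields the exact asymptotic risk for Student, logistic and symmetric stable errors. For Student and logistic errors, the gain from knowing the support is an arithmetic–geometric mean.

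*Key words and phrases:* Bernstein polynomial model, Cauchy process, deconvolution, logarithmic capacity, measurement error, minimax risk.

## 1. Introduction

A variable $X$ can often be recorded only as $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$ and has a known distribution $G$. Recovering the density $f$ of $X$ from $n$ copies of $Y$ is the deconvolution problem. Carroll and Hall (1988) and Fan (1991) related its difficulty to the characteristic function $\varphi$ of $G$. Polynomial decay of $\varphi$ gives polynomial rates, and exponential decay gives logarithmic rates. Exact constants in the second case were found by Efromovich (1997) and Butucea and Tsybakov (2008).

If $f$ has compact support, its Fourier transform is entire, and frequencies removed by the error can be partly recovered from their neighbours. Meister (2007) used this fact to improve the logarithmic rates. Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) obtained polynomial rates when $\varphi$ has zeros of specified forms.

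Guan (2021) proposed maximum likelihood in the Bernstein polynomial model. He stated a nearly parametric rate for smooth positive densities on an interval and for a class of unimodal errors that includes the normal. The proof of his Theorem 4 needs a positive lower bound for the square of a linear form on the unit sphere, where its minimum is zero. This leaves two questions. For which errors is fast deconvolution on an interval possible? When it is not, how much is knowledge of the support worth?

We answer the first question for all errors with a finite moment of some positive order, and show that Guan's estimator is fast whenever any estimator is (Theorem 2). For the second, we identify a frequency $K(T)$ up to which the transform of $f$ can be recovered at noise level $e^{-T}$. Under the same moment condition, $K$ determines every subpolynomial risk up to replacing $n$ by a power of $n$ (Theorem 1). For several standard families it gives the exact asymptotic risk (Theorem 3).

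The closest analytic result is the theorem of Ehrenpreis (1960) on inverting compactly supported convolution kernels. Our criterion reduces to his for bounded errors and is strictly stronger in general. The use of superharmonic majorants to construct functions of exponential type is due to Koosis (1983). The passage from subharmonic to entire functions by weighted $L^2$ estimates goes back to Hörmander, and is used in a similar way by Cohen (2025). For particular weights, related potential theory appears in the extrapolation results of Batenkov, Demanet and Mhaskar (2019), and elliptic integrals appear in the eigenvalue asymptotics of Widom (1964).

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Main Results

### 2.1 The model

Let $I=[-a,a]$. Fix an integer $s\ge1$ and constants $L>0$ and $0<b_0<1/(2a)$. Let $\mathcal F_s$ be the set of densities $f\ge b_0$ in the Sobolev space $H^s(I)$ with $\|f^{(s)}\|_2\le L$. No boundary conditions are imposed. The observations $Y_1,\dots,Y_n$ are independent with density $\psi=f*G$, and the minimax risk is
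$$R_n=\inf_{\tilde f}\sup_{f\in\mathcal F_s}E\|\tilde f-f\|_2^2 .$$
Functions on $I$ are extended by zero. We write $F_p(z)=\int e^{izx}p(x)\,dx$ and $\psi_0=\{(2a)^{-1}1_I\}*G$.

Let $\beta_{mi}$, $0\le i\le m$, be the beta$(i+1,m-i+1)$ densities transferred affinely to $I$. The Bernstein estimator of degree $m$ is $\hat f_B=\sum_i\hat p_i\beta_{mi}$, where $\hat{\boldsymbol p}$ maximizes $\prod_j\sum_ip_i(\beta_{mi}*G)(Y_j)$ over probability vectors.

Each of the following assumptions is used only where it is named.

**(A.1)** $E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$.

**(A.2)** $G$ has a density $g$ that is bounded away from zero on compact sets. Outside some compact set, $g$ is smooth and $|g^{(j)}(y)|\le C_j|y|^{-j}g(y)$ for every $j\ge1$.

**(A.3)** $G$ has a positive density $g$ that extends analytically to a strip $|\operatorname{Im}z|<\sigma$. Whenever $0<\sigma_1<\sigma<\sigma_2$, there is a $C$ such that, for real $y,t$ and $|\operatorname{Im}z|\le\sigma_1$,
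$$|g(y+z)|\le Ce^{C|z|}g(y),\qquad |\varphi(t)|\ge C^{-1}e^{-\sigma_2|t|}.$$

### 2.2 The resolution

Let $(\xi_y)_{y\ge0}$ be the standard Cauchy process, and let $E_t$ denote expectation when $\xi_0=t$. For $T>0$ define
$$q_T(t)=\{T+\log|\varphi(t)|\}_+,\qquad W_T(t)=\sup_\tau E_t\{q_T(\xi_\tau)-a\tau\},\tag{1}$$
where $\tau$ ranges over bounded stopping times. The process moves along the frequency axis at cost $a$ per unit time, and collects the log signal-to-noise ratio where it stops. The *resolution* is
$$K(T)=\inf\{t\ge0:W_T(t)=0\}\in(0,\infty].\tag{2}$$

The resolution is nondecreasing in $T$ and in $|\varphi|$. The rule $\tau=1$ gives $W_T(t)\ge c(T-1)/(1+t^2)-a$ for some $c>0$, so $K(T)\to\infty$.

Convolution reduces distances between densities (Guan, 2021, Proposition 1). Below the resolution, an inequality holds in the other direction.

**Proposition 1.** *Let $G$ be arbitrary, $p\in L^1(I)$ and $\eta>0$, and let $k\ge1$ be an integer. If $|t|+ek/(\eta a)\le K(T)$, then*
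$$|F_p(t)|\le e^{(1+\eta)T}\|F_p\varphi\|_\infty+e^{-k}\|F_p\|_\infty .$$

### 2.3 Asymptotic results

Put $\theta_\alpha=j^2(\alpha+\tfrac12)/(\alpha j-1)$, where $j=\lfloor1/\alpha\rfloor+1$.

**Theorem 1.** (i) *For every $G$ and every $0<\theta<1/2$, there is a $c>0$ such that*
$$R_n\le\{1+o(1)\}L^2\big[\min\{K(\theta\log n),n^c\}\big]^{-2s}.$$
(ii) *The bound*
$$R_n\ge\{1-o(1)\}L^2K(\theta\log n)^{-2s}$$
*holds for every $\theta>\theta_\alpha$ under* (A.1), *for every $\theta>1$ if $\varepsilon$ has moments of all orders, and for every $\theta>1/2$ under* (A.2).

Let $\operatorname{cap}$ denote logarithmic capacity.

**Theorem 2.** *Under* (A.1), *the following are equivalent.*

(a) *$R_n=O(n^{-c})$ for some $s\ge1$ and $c>0$.*

(b) *There is an $A\geq1$ such that, for all large $t$,*
$$\operatorname{cap}\{x\in\mathbb R:\ |x-t|\le A\log t,\ |\varphi(x)|\ge t^{-A}\}\ \ge\ A^{-1}\log t.\tag{3}$$

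(c) *$K(T)\ge e^{cT}$ for some $c>0$ and all large $T$.*

(d) *There is a $C$ such that, for all $m\ge1$ and all real polynomials $P$ on $I$ of degree at most $m$,*
$$\int P^2\le Cm^C\int (P*G)^2/\psi_0 .$$

(e) *There is a $c$, depending only on $G$ and $a$, such that for every $s\geq 1$ the Bernstein estimator of degree $m=\lceil n^{2/s}\rceil$ satisfies*
$$\sup_{f\in\mathcal F_s}E\|\hat f_B-f\|_2^2=O(n^{-1+c/s}).$$

Condition (3) does not involve $a$. Under (A.1), a polynomial rate on one interval therefore implies a polynomial rate on every interval. It follows that one singular point of $G$ is enough.

**Corollary 1.** (i) *Assume* (A.1). *Suppose that, on some open interval, $G$ or one of its distributional derivatives is a finite signed measure with an atom. Then* (3) *holds.*

(ii) *If $\varepsilon$ is bounded, then* (3) *is equivalent to Ehrenpreis's condition that, for some $A$, the set in* (3) *is nonempty for all large $t$.*

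Let AGM denote the arithmetic–geometric mean, and put
$$\kappa(\sigma)=\frac1\sigma\operatorname{AGM}\Big(1,\coth\frac{\pi a}{2\sigma}\Big).$$

**Theorem 3.** (i) *Under* (A.3),
$$R_n\sim L^2\{\tfrac12\kappa(\sigma)\log n\}^{-2s}.$$
(ii) *Let $\varphi(t)=\exp(-|\sigma t|^\gamma)$ with $\sigma>0$ and $0<\gamma\le2$. Then $R_n\sim L^2K(\frac12\log n)^{-2s}$, where*
$$K(T)\sim\begin{cases}T^{1/\gamma}/\sigma,&0<\gamma<1,\\ \kappa(\sigma)T,&\gamma=1,\\ \gamma T/\{(\gamma-1)a\log T\},&1<\gamma\le2.\end{cases}$$

## 3. Examples

**Generalized normal errors.** Let $g(y)\propto\exp(-|y|^\nu)$. If $\nu$ is not an even integer, then $|\varphi(t)|\asymp|t|^{-1-\nu}$ at infinity, and the Bernstein estimator has the rate in (e). If $\nu$ is an even integer, then $\varphi$ decreases faster than every power. In that case no estimator has a polynomial rate over any $\mathcal F_s$.

**Errors with a corner.** Under (A.1), Corollary 1 covers every density that is piecewise smooth near one point and has a jump there in some derivative. Nothing is required of the zeros of $\varphi$.

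**Spectral gaps.** Let $h$ be a rapidly decreasing density with $F_h$ supported in $[-1,1]$, and let
$$g(y)=h(y)\Big\{1+\sum_{j\ge10}j^{-2}\cos(t_jy)\Big\}.$$
If $t_j=3j$, the set in (3) has length of order $\log t$ for large $A$. Capacity is at least a quarter of length, so deconvolution is fast although $\varphi$ vanishes on intervals.

If $t_j=j\log j$, Ehrenpreis's condition still holds. However, the set in (3) is covered by at most $J=J(A)$ intervals $[t_j-1,t_j+1]$. The monic polynomial vanishing at their centres shows that its capacity is $O\{(\log t)^{1-1/J}\}$. Hence no polynomial rate is possible.

**Student and logistic errors.** Assumption (A.3) holds for Student's $t_\nu$ with $\sigma=\sqrt\nu$, and for the standard logistic law with $\sigma=\pi$. Fourier inversion reaches frequency $(2\sigma)^{-1}\log n$ for these errors. Knowledge of the support multiplies this frequency by the AGM factor, which is about $2.27$ for standard logistic errors and an interval of length one.

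**Framingham data.** Guan (2021) fits a two-component normal scale mixture to the errors in blood pressure. Such a law satisfies $ce^{-vt^2/2}\le\varphi(t)\le e^{-vt^2/2}$ for some $c,v>0$. Hence $K(T)\sim2T/(a\log T)$, and Theorem 1 gives $R_n\asymp(\log\log n/\log n)^{2s}$ even if the error law is known exactly.

## 4. Discussion

Under a fractional moment, $|\varphi|$ alone decides whether deconvolution on an interval can be fast, and the Bernstein likelihood achieves a fast rate whenever one exists. We have not determined the best exponent in that regime, and the degree in (e) depends on $s$. For general errors, Theorem 1 leaves a gap between the values of $\theta$ in its two bounds. We close this gap only under (A.2) and for the errors in Theorem 3.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line and do not depend on $n$ or $T$. We write $z=x+iy$ and $\operatorname{sinc}z=z^{-1}\sin z$. The transition operator $P_y$ of the Cauchy process is the Poisson integral for the upper half-plane. Standard facts of potential theory are taken from Ransford (1995). In particular, if $v$ is subharmonic on $\mathbb C$ and $v-c|y|$ is bounded above, the maximum principle in each half-plane gives
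$$v(z)\le c|y|+\sup_{\mathbb R}v.\tag{S.1}$$

Let $\mathcal S$ be the set of subharmonic functions $v$ on $\mathbb C$ such that $e^v$ is continuous and $v-a|y|$ is bounded above.

**Lemma 1.** (i) *The function $u_T(z)=a|y|-P_{|y|}W_T(x)$ belongs to $\mathcal S$, and $u_T=-W_T\le-q_T$ on $\mathbb R$.*

(ii) *If $v\in\mathcal S$ and $v\le-q_T$ on $\mathbb R$, then $v\le-W_T$ on $\mathbb R$.*

*Proof.* (i) The function $W_T$ is even, and $q_T\le W_T\le T$. It inherits the uniform continuity of $q_T$, because a rule based on increments can be used from any starting point. Waiting for time $y$ and then using a nearly optimal rule gives $W_T\ge P_yW_T-ay$. By the semigroup property, $u_T$ is nondecreasing in $|y|$.

For $\delta>0$, the function $u_T(x+i(|y|+\delta))$ is harmonic off $\mathbb R$, and its normal derivative has a nonnegative jump across $\mathbb R$. It is therefore subharmonic. So is its locally uniform limit $u_T$.

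(ii) Replacing $v$ by $\max(v,-T)$, we may assume that $v$ is bounded on $\mathbb R$. Put $U(z)=a|y|+P_{|y|}v(x)$. The maximum principle gives $v\le U$, with equality on $\mathbb R$. Thus $U$ has the submean property at real points, and is subharmonic.

After mollification in $x$, the function $U$ is smooth up to the boundary of each half-plane, and is still subharmonic and even in $y$. Its derivative $\partial_yU$ is then nonnegative on the upper side of $\mathbb R$. Being bounded and harmonic, this derivative is nonnegative for all $y>0$. Removing the mollifier gives $v\le P_yv+ay$ on $\mathbb R$.

Hence $v(\xi_y)+ay$ is a submartingale. Optional stopping gives $v(t)\le-E_t\{q_T(\xi_\tau)-a\tau\}$ for every bounded $\tau$. ∎

### Proof of Proposition 1

Assume $p\ne0$, and let $H(z)=F_p(z)\operatorname{sinc}^k\{\eta a(z-t)/k\}$. The maximum $M\ge|F_p(t)|$ of $|H|$ on $\mathbb R$ is attained at some $t_1$. If $|t_1-t|\ge ek/(\eta a)$, then $M\le e^{-k}\|F_p\|_\infty$.

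Otherwise $|t_1|<K(T)$, so $W_T(t_1)>0$. Suppose that $M>e^{(1+\eta)T}\|F_p\varphi\|_\infty$. The function $v=(1+\eta)^{-1}\log|H/M|$ belongs to $\mathcal S$. On $\mathbb R$ it satisfies
$$v\le\min\{0,\,-T+(1+\eta)^{-1}\log(1/|\varphi|)\}\le-q_T.$$
Lemma 1 gives $0=v(t_1)\le-W_T(t_1)$, a contradiction. ∎

Theorem 1 requires three more lemmas. The first handles the endpoints of $I$.

**Lemma 2.** *For each $\eta>0$ there is a $C_\eta$ such that, for all $p\in H^s(I)$ and $D\ge1/(2a)$,*
$$\|p\|_2^2\le(1+\eta)D^{-2s}\|p^{(s)}\|_2^2+C_\eta\int_{-D}^D|F_p|^2 .$$

*Proof.* By scaling and translation, take $D=1$ and the interval $[0,\ell]$, with $\ell\ge1$ arbitrary. Let $N(p)=\|F_p\|_{L^2(-1,1)}$, and let $B(p)$ be the sum of $|p^{(j)}|$, $0\le j<s$, over the two endpoints. We claim that for each $\delta>0$, uniformly in $\ell$,
$$B(p)\le\delta(\|p\|_2+\|p^{(s)}\|_2)+C_\delta N(p).\tag{S.2}$$

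If not, then by reflection there are functions $p_k$ with $\|p_k\|_2+\|p_k^{(s)}\|_2=1$ and $N(p_k)\to0$ whose boundary values at $0$ stay away from zero. Any weak limit in $L^2(0,\infty)$ has a transform that vanishes on $(-1,1)$. It is zero by the uniqueness theorem for the Hardy space. Thus $p_k\to0$ weakly in $H^s(0,1)$, and the boundary values tend to zero. This proves (S.2).

Extend $p$ to $\bar p\in H^s(\mathbb R)$ so that the added pieces have $H^s$ norm at most $C_sB(p)$. Splitting the transform of $\bar p$ at $|t|=1$ gives
$$\|p\|_2\le\|\bar p^{(s)}\|_2+N(\bar p)\le\|p^{(s)}\|_2+N(p)+C_s'B(p).$$
Insert (S.2) with a small $\delta$, absorb the term in $\|p\|_2$, and square. ∎

**Lemma 3.** *Let $0<\lambda<1$, and let $u\in\mathcal S$ satisfy $u\le0$ on $\mathbb R$ and $u(t_0)=0$ at a real point $t_0$. There is a smooth function $p(x)=e^{-it_0x}w(x)$, supported in $I$, with $\int w=1$ and the following property. For all entire $h$, all $B>0$ and all $0<r\le1$,*
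$$|F_p(z)h(z)|\le\frac{Ce^{(1-\lambda)a|y|}}{r(1+|z-t_0|)^B}\sup_{|\zeta-z|\le r}e^{\lambda u(\zeta)}|h(\zeta)|.\tag{S.3}$$
*If $h$ is the transform of a finite measure on $[-R,R]$, $R\ge1$, then for real $t$*
$$|F_p(t)h(t)|\le CR(1+|t-t_0|)^{-B}\sup_{\mathbb R}e^{\lambda u}|h|.\tag{S.4}$$
*The constants depend only on $a,\lambda,B$. Each derivative of $w$ is bounded independently of $u$ and $t_0$.*

*Proof.* We use the one-point case of the Ohsawa–Takegoshi theorem, in the weighted form of Ohsawa (1988). For every subharmonic $v$ on $\mathbb C$ with $v(t_0)=0$, there is an entire $\Psi$ such that
$$\Psi(t_0)=1,\qquad\int_{\mathbb C}|\Psi|^2e^{-2v}(1+|z-t_0|^2)^{-2}\,dx\,dy\le C,$$
with an absolute constant $C$. Take $v=\lambda u$. The submean inequality for $|\Psi h|^2$ gives
$$|\Psi(z)h(z)|\le Cr^{-1}(1+|z-t_0|)^2\sup_{|\zeta-z|\le r}e^{\lambda u(\zeta)}|h(\zeta)|.$$

Let $\rho$ be a fixed smooth density supported in $(1-\lambda)I$. Then $F(z)=\Psi(z)F_\rho(z-t_0)$ satisfies (S.3), and $F(t_0)=1$. Taking $h=1$ and $r=1$, and using (S.1), we get
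$$|F(z)|\le C(1+|z-t_0|)^{-B}e^{a|y|}.$$
By the Paley–Wiener theorem, $F=F_p$ for a smooth $p$ supported in $I$. Fourier inversion gives the bounds on $w$. For (S.4), apply (S.1) to $\lambda u+\log|h|$ with $c=a+R$, and take $r=1/R$ in (S.3). ∎

**Lemma 4.** *Let $p_n=e^{-it_nx}w_n$, where $t_n\to\infty$ and the $w_n$ are smooth and supported in $I$. Suppose that the derivatives of $w_n$ of orders $0,\dots,s$ are uniformly bounded and that $\|w_n\|_2\ge c$. If*
$$n\|p_n*G\|_1\to0\qquad\text{or}\qquad n\int|p_n*G|^2/\psi_0\to0,$$
*then $R_n\ge\{1-o(1)\}L^2t_n^{-2s}$.*

*Proof.* We have $|\int p_n|^2\le\|p_n*G\|_1^2\le\int|p_n*G|^2/\psi_0$. Let $k_n$ be $\operatorname{Re}p_n$ minus its mean on $I$. That mean tends to zero, and $k_n$ satisfies the same smallness hypothesis as $p_n$. Integration by parts gives $\int p_n^2\to0$. Therefore
$$\|k_n\|_2^2\sim\tfrac12\|w_n\|_2^2,\qquad\|k_n^{(s)}\|_2^2\sim\tfrac12t_n^{2s}\|w_n\|_2^2.$$

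Put $c_n=L/\|k_n^{(s)}\|_2\to0$. For large $n$, the functions $f_\pm=(2a)^{-1}\pm c_nk_n$ belong to $\mathcal F_s$. The total variation distance $d_n$ between the two sample laws tends to zero. In the first case this follows from subadditivity of total variation. In the second it follows from subadditivity of the squared Hellinger distance and $f_\pm*G\ge\psi_0/2$.

Every estimator satisfies $\|\tilde f-f_+\|_2^2+\|\tilde f-f_-\|_2^2\ge2c_n^2\|k_n\|_2^2$. Integrating against the minimum of the two laws gives $R_n\ge(1-d_n)c_n^2\|k_n\|_2^2$. ∎

### Proof of Theorem 1

**Upper bound.** Let $T=\theta\log n$, and choose $\eta>0$ with $2(1+\eta)\theta<1$. Put
$$c=\frac{1-2(1+\eta)\theta}{2s+2},\qquad K_n=\min\{K(T),n^c\},\qquad k=\lceil(s+1)\log K_n\rceil,$$
and let $D=K_n-ek/(\eta a)$. Then $D\sim K_n\to\infty$.

Fix $|t|\le D$. Apply Proposition 1 and the Hahn–Banach theorem to the pairs $(F_p\varphi,F_p)$ in $C_0(\mathbb R)^2$. We obtain complex measures $\mu_t,\nu_t$ such that, for all $p\in L^1(I)$,
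$$F_p(t)=\int F_p\varphi\,d\mu_t+\int F_p\,d\nu_t,\qquad\|\mu_t\|\le e^{(1+\eta)T},\quad\|\nu_t\|\le e^{-k}.$$
Thus $n^{-1}\sum_j\int e^{ixY_j}d\mu_t(x)$ estimates $F_f(t)$ with mean squared error at most
$$e^{-2k}+n^{-1}e^{2(1+\eta)T}\le2K_n^{-2s-2}.$$

Use these estimates on a grid of mesh at most $D^{-s-1}$ to define a step function $\tilde F$. Since $|F_f'|\le a$, we have $E\int_{-D}^D|\tilde F-F_f|^2=O(D^{-2s-1})$ uniformly in $f$.

For $\eta'>0$, let $\tilde f$ minimize
$$Q(h)=(1+\eta')D^{-2s}\|h^{(s)}\|_2^2+C_{\eta'}\int_{-D}^D|F_h-\tilde F|^2$$
over real $h\in H^s(I)$. By Lemma 2, the quadratic part $Q_0$ of $Q$ is coercive and dominates $\|h\|_2^2$. The minimizer therefore exists, and
$$\|\tilde f-f\|_2^2\le Q_0(f-\tilde f)=Q(f)-Q(\tilde f)\le Q(f).$$
Taking expectations gives $R_n\le\{1+\eta'+o(1)\}L^2D^{-2s}$. Since $\eta'$ is arbitrary, (i) follows.

**Lower bound.** Let $T=\theta\log n$. We may restrict attention to those $n$ for which $t_0=K(T)$ is finite. Then $u_T(t_0)=0$. Take $p$ from Lemma 3 with $u=u_T$, and write $\delta=e^{-\lambda T}$ and $\omega(t)=(1+|t-t_0|)^{-B}$, with $B\ge2$. Since $\lambda q_T\ge q_{\lambda T}$, we have on $\mathbb R$
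$$e^{\lambda u}\le1,\qquad e^{\lambda u}|\varphi|\le\delta,\qquad|F_p|\le C\omega.\tag{S.5}$$
Also $\|w\|_2\ge(2a)^{-1/2}$. It remains to verify one of the smallness hypotheses of Lemma 4.

*Under* (A.1). Let $j=\lfloor1/\alpha\rfloor+1$ and $R=\delta^{-1/(\alpha j)}$. Put $\varphi_R(t)=E(e^{it\varepsilon};|\varepsilon|\le R)$. Markov's inequality gives $|\varphi-\varphi_R|\le C\delta^{1/j}$, so $|\varphi_R|^j\le C(|\varphi|+\delta)$. By (S.4) and (S.5), $|F_p\varphi_R^j|\le CR\delta\,\omega$. Since $|F_p\varphi_R|=|F_p|^{1-1/j}|F_p\varphi_R^j|^{1/j}$, it follows that
$$|F_p\varphi|\le C\delta^\beta\omega,\qquad\beta=\frac1j\Big(1-\frac1{\alpha j}\Big)>0.\tag{S.6}$$

Thus $\|p*G\|_2\le C\delta^\beta$. For $M\ge2a$, splitting the integral at $|y|=M$ gives
$$\|p*G\|_1\le C(M^{1/2}\delta^\beta+M^{-\alpha}).$$
With $M=\delta^{-\beta/(\alpha+1/2)}$, this is at most $C\delta^{1/\theta_\alpha}$. It is $o(1/n)$ once $\lambda\theta>\theta_\alpha$. Since $\theta_\alpha\to1$ as $\alpha\to\infty$, the claim for errors with all moments also follows.

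*Under* (A.2). The bound on $g'/g$ implies that $g(y-x)\asymp g(y)\asymp\psi_0(y)$ for $x\in I$ and large $|y|$. It also implies $\psi_0(y)\ge c(1+|y|)^{-d}$ for some $d>0$.

Fix an integer $J\geq1$ and put $R=\delta^{-1/J}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-2,2]$ and supported in $[-3,3]$. Let $h$ be the transform of $g_R=g\chi(\cdot/R)$. Then $\|(g-g_R)^{(J)}\|_1\le C\delta$, so $|\varphi(t)-h(t)|\le C\delta|t|^{-J}$. On a fixed interval $[-r_0,r_0]$ we have $|h|\le1\le2|\varphi|$. Hence $|h|\le2|\varphi|+C\delta$ on $\mathbb R$.

By (S.4), $\|p*g_R\|_\infty\le CR\delta$. Since $p*g=p*g_R$ on $[-R,R]$ for large $R$,
$$\int_{|y|\le R}|p*g|^2/\psi_0\le CR^{d+3}\delta^2.$$

Next, $W_T\ge T-\log2$ on $[-r_0,r_0]$. The Poisson formula gives $u_T(z)\le-T+C$ for $|z|\le2/T$. By (S.3) with $h=1$ and $r=1/T$, and Cauchy's estimates,
$$\Big|\int x^kp(x)\,dx\Big|=|F_p^{(k)}(0)|\le CT^J\delta,\qquad0\le k<J.$$
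Expanding $g(y-x)$ in $x$ to order $J$ gives $|p*g(y)|\le C(T^J\delta+R^{-J})g(y)$ for $|y|>R$. Altogether,
$$\int|p*g|^2/\psi_0\le C\delta^{2-(d+3)/J}.$$
If $\theta>1/2$, this is $o(1/n)$ for $\lambda$ near one and $J$ large. ∎

The next lemma links the resolution to capacity.

**Lemma 5.** (i) *Let $v\le c|y|$ be subharmonic on $\mathbb C$. Let $E\subset[t-\ell,t+\ell]$ be compact with $\operatorname{cap}E\ge\eta\ell>0$. If $v\le-M\le0$ on $E$, then*
$$v(t)\le4c\ell-M\,\frac{\log4}{\log(8/\eta)}.$$
(ii) *Let $t\ge0$, $\ell=40T/a$ and $E=\{x:|x-t|\le\ell,\ |\varphi(x)|\ge e^{-T}\}$. If $\operatorname{cap}E<\ell/200$, then $K(T)\le t+\ell$.*

*Proof.* (i) Map the disc $|z-t|<4\ell$ affinely onto the unit disc. Let $\mu$ be the equilibrium measure of the image of $E$, and put
$$U(z)=\int\log\Big|\frac{1-z\bar\zeta}{z-\zeta}\Big|\,d\mu(\zeta).$$
Then $U(0)\ge\log4$, $U$ vanishes on the unit circle, and $U\le\log(8/\eta)$ by Frostman's theorem. Apply the maximum principle, off the image of $E$, to $v-4c\ell+MU/\log(8/\eta)$. If $t\in E$, the claim is immediate.

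(ii) By the Fekete–Szegő theorem, there is a monic polynomial $P$ of some degree $j\ge1$, with zeros in $[t-\ell,t+\ell]$, such that $|P|\le(\ell/200)^j$ on $E$. If $E$ is empty, take $P=z-t$. Define
$$v(z)=\frac Tj\log\frac{|P(z)|}{\ell^j}+2T\log\Big|\operatorname{sinc}\frac{20(z-t)}\ell\Big|.$$
Then $v\in\mathcal S$, and $v\le-T\log200$ on $E$. For real $x$ with $r=|x-t|\ge\ell$,
$$v(x)\le T\log(2r/\ell)-2T\log(20r/\ell)\le-T\log200.$$

By Chebyshev's theorem, $|P|\ge(\ell/40)^j$ at some real point within $\ell/20$ of $t$. The sinc factor there is at least $\sin1>e^{-1/4}$. Hence
$$M:=\max_{\mathbb R}v\ge-T(\log40+\tfrac12)>T-T\log200.$$
Thus $v-M\le-T$ wherever $q_T>0$, and so $v-M\le-q_T$ on $\mathbb R$. The maximum is attained in $[t-\ell,t+\ell]$, and Lemma 1(ii) shows that $W_T$ vanishes at that point. ∎

### Proof of Theorem 2

**(a) implies (c).** For fixed $\theta>\theta_\alpha$, Theorem 1(ii) shows that $K(\theta\log n)$ exceeds a positive power of $n$ for large $n$. Monotonicity of $K$ gives (c).

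**(c) implies (b).** Put $T=(2/c)\log t$ and $\ell=40T/a$. For large $t$ we have $K(T)\ge t^2>t+\ell$. By Lemma 5(ii), $\operatorname{cap}E\ge\ell/200$. This gives (3) for a sufficiently large $A$.

**(b) implies (c).** Let $T$ be large and $t=K(T)$ finite. Apply Lemma 5(i) to $u_T$ and the set in (3), with $\ell=A\log t$, $\eta=A^{-2}$ and $M=(T-\ell)_+$. Since $u_T(t)=0$, we obtain $T\le C\log t$.

**(c) implies (d).** Let $\|P\|_2=1$. The Nikolskii and Markov inequalities give $\|P\|_\infty\le Cm$ and $\|P'\|_\infty\le Cm^3$. Hence $|F_P(t)|\le Cm^3/|t|$. By Parseval's identity, there is a point $|t|\le D:=Cm^6$ with $|F_P(t)|\ge D^{-1/2}$.

Choose $k=O(\log 2m)$ with $e^{-k}\sqrt{2a}\le D^{-1/2}/2$. By (c), there is a $T=O(\log2m)$ with $K(T)\ge D+ek/a$. Proposition 1 with $\eta=1$ gives
$$1\le2D^{1/2}e^{2T}\|F_P\varphi\|_\infty\le Cm^C\|P*G\|_1.$$
The Cauchy–Schwarz inequality yields (d).

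**(d) implies (e).** We have $|P*G|\le Cm\|P\|_2\,\psi_0$. Thus (d) gives
$$\|P\|_2\le Cm^{C_1}\|P*G\|_1,\tag{S.7}$$
with $C_1$ depending only on $G$ and $a$.

We use Theorem 1 of Lorentz (1963). If $f\ge b_0>0$ has $r$ continuous derivatives, there is a polynomial of degree $m$ with nonnegative Bernstein coefficients within $Cm^{-r/2}\omega_r(m^{-1/2})$ of $f$ in the uniform norm. Here $\omega_r$ is the modulus of continuity of $f^{(r)}$. The constant depends only on the interval, $r$, $b_0$ and bounds for $f$ and its derivatives.

Take $r=s-1$, so that $\omega_r(x)\le Lx^{1/2}$. After normalization we obtain a density $f_m$ in the Bernstein model with
$$|f_m/f-1|\le Cm^{-(2s-1)/4}\le Cn^{-1/2},$$
uniformly over $\mathcal F_s$. Put $\psi_*=f_m*G$. Then $\psi=\psi_*(1+\Delta)$, where $|\Delta|\le Cn^{-1/2}$ and $\int\psi_*\Delta=0$.

We now use the bracketing argument of Wong and Shen (1995). Round the mixture weights upward to multiples of $1/\{n(m+1)\}$. This produces at most $\{n(m+1)+1\}^{m+1}$ convolved mixtures $\bar\psi$, each of mass at most $1+1/n$. For one of them, put $H=\|\bar\psi^{1/2}-\psi_*^{1/2}\|_2$. Then
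$$E\Big\{\frac{\bar\psi(Y)}{\psi_*(Y)}\Big\}^{1/2}=\int(\bar\psi\psi_*)^{1/2}+\int(\bar\psi^{1/2}-\psi_*^{1/2})\psi_*^{1/2}\Delta\le1-\frac{H^2}4+\frac Cn .$$

The rounded maximum likelihood estimate satisfies $\prod_j\bar\psi(Y_j)/\psi_*(Y_j)\ge1$. Write $\hat H$ for its value of $H$. Markov's inequality and a union bound give
$$\Pr(\hat H^2>x)\le\exp\{Cm\log(nm)-nx/4\}.$$
Since $\|(\hat f_B-f_m)*G\|_1\le3\hat H+1/n$, integration and (S.7) yield
$$E\|\hat f_B-f\|_2^2\le Cm^{2C_1+1}n^{-1}\log(nm).$$
This proves (e) with $c=4C_1+4$.

**(e) implies (a).** Take $s>c$. ∎

### Proof of Corollary 1

(i) Suppose that, near $x_0$, the $k$th derivative of the measure $G$ is $b\delta_{x_0}+\nu$, where $k\ge0$, $b\ne0$ and $\nu\{x_0\}=0$. Since (3) is free of $a$, we may take $a$ so small that this representation holds on a neighbourhood of $x_0+2I$ and $|\nu|(x_0+2I)\le|b|/2$.

For smooth $p$ supported in $I$, restriction to $x_0+I$ and Young's inequality give $\|(p*G)^{(k)}\|_2\ge|b|\,\|p\|_2/2$. If $T$ is large and $K(T)$ is finite, apply this to the function in (S.6), with $B\ge k+2$. We obtain
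$$c\le CK(T)^ke^{-\beta\lambda T}.$$
This implies (c); when $k=0$, it forces $K(T)=\infty$ for large $T$.

(ii) One direction is immediate. For the other, suppose that $|\varepsilon|\le R$, and that $|\varphi(t')|\ge t^{-A}$ at some point with $|t'-t|\le A\log t$. Put $\ell=\log t$ and
$$E=\{x:|x-t'|\le\ell,\ |\varphi(x)|\le t^{-A'}\}.$$
If $E$ had length at least $\ell$, its capacity would be at least $\ell/4$. Lemma 5(i), applied to $\log|\varphi|$, would then give $-A\le4R-2A'/5$, which is false for large $A'$. Hence $|\varphi|\ge t^{-A'}$ on a subset of $[t'-\ell,t'+\ell]$ of length at least $\ell$, and (3) follows. ∎

For Theorem 3 we solve the stopping problem explicitly.

**Lemma 6.** *If $|\varphi(t)|=e^{-S|t|}$ with $S>0$, then $K(T)=\kappa(S)T$. Moreover, for $T\ge2$ and $S$ bounded away from zero,*
$$u_T(x+iy)\le-T+S|x|+CS(1+|y|)\log T.\tag{S.8}$$

*Proof.* Here $q_T(t)=(T-S|t|)_+$. With $\xi$ standard Cauchy,
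$$P_{|y|}W_T(x)\ge P_{|y|}q_T(x)\ge q_T(x)-E\min(T,S|y\xi|).$$
The bound $\Pr(|\xi|>r)\le1/r$ gives (S.8).

Scaling space and time by $T/S$ reduces the first claim to $T=S=1$, with $a$ replaced by $a/S$. In this case put $D=\cosh\pi a$, $x_2=\kappa(1)$ and $x_1=x_2\tanh(\pi a/2)$. The equation
$$\cos\{\pi\Phi(z)\}=D-(D-1)x_2^2/z^2$$
defines a conformal map $\Phi$ of the first quadrant onto the half-strip $\{0<\operatorname{Re}\Phi<1,\ \operatorname{Im}\Phi<0\}$. It has a logarithmic singularity at $0$, and $\Phi=-ia+O(|z|^{-2})$ at infinity. Its boundary values are as follows:

- $\operatorname{Re}\Phi=1$ on $(0,x_1)$;
- $\Phi$ is real and decreases from $1$ to $0$ on $(x_1,x_2)$;
- $\operatorname{Re}\Phi=0$ on $(x_2,\infty)$ and on the positive imaginary axis.

Integrating over level sets and using Gauss's integral for the AGM, we find
$$\int_0^{x_2}\operatorname{Re}\Phi\,dx=x_2\int_0^1\Big(\frac{D-1}{D-\cos\pi r}\Big)^{1/2}dr=\frac{2x_2}\pi\int_0^{\pi/2}\frac{dr}{\{\cos^2r+\coth^2(\pi a/2)\sin^2r\}^{1/2}}=1.$$

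Define $v(z)=-1+\operatorname{Re}\int_0^z\Phi$, and extend it evenly in $x$ and in $y$. Then $v$ is continuous, harmonic off $\mathbb R$ and nondecreasing in $|y|$, and $v-a|y|$ is bounded. As in Lemma 1(i), $v\in\mathcal S$.

On $\mathbb R$ we have $v\le-q_1$, with equality on $Z=\{|x|\le x_1\}\cup\{|x|\ge x_2\}$. Also $v(x)<0$ exactly when $|x|<x_2$. Lemma 1(ii) gives $v\le-W_1$ on $\mathbb R$.

Conversely, $v$ is harmonic on $\mathbb C\setminus Z$, because its normal derivative vanishes on $\mathbb R\setminus Z$. Thus $u_1-v$ is bounded and subharmonic on $\mathbb C\setminus Z$, and is nonpositive on $Z$. The extended maximum principle gives $u_1\le v$. Hence $W_1=-v$ on $\mathbb R$, and $K(1)=x_2$. ∎

### Proof of Theorem 3

(i) Let $0<\sigma_1<\sigma<\sigma_2$. By (A.3), $q_T(t)\ge(T-C-\sigma_2|t|)_+$. Lemma 6 gives $K(T)\ge\kappa(\sigma_2)(T-C)$. The upper bound follows from Theorem 1(i) on letting $\theta\uparrow1/2$ and $\sigma_2\downarrow\sigma$.

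For the lower bound, put $T=\theta\log n$ with $\theta>1/2$, and choose $\lambda<1$ with $\lambda\theta>1/2$. Apply Lemma 3 to the function $u_T$ of Lemma 6, with $S=\sigma_1$ and $t_0=\kappa(\sigma_1)T$. By (S.3) and (S.8),
$$\int|F_p(t)|e^{-\sigma_1|t|}\,dt\le CT^Ce^{-\lambda T}.$$

By (A.3) and a shift of contour, the transform of $x\mapsto e^{-x^2}g(y-x)/g(y)$ is bounded by $Ce^{-\sigma_1|t|}$, uniformly in $y$. Put $\tilde p(x)=e^{-x^2}p(x)$. Parseval's identity gives
$$|\tilde p*g(y)|\le CT^Ce^{-\lambda T}g(y).$$
Assumption (A.3) also gives $\psi_0\ge cg$. Hence $n\int|\tilde p*g|^2/\psi_0\to0$, and Lemma 4 applies to $\tilde p$. Let $\theta\downarrow1/2$ and $\sigma_1\uparrow\sigma$.

(ii) We first evaluate $K(T)$. The reward $q_T$ is positive exactly on $|t|<\ell_T:=T^{1/\gamma}/\sigma$. Lemma 5(ii), applied with $E$ empty, gives $\ell_T\le K(T)\le\ell_T+O(T)$. This settles $\gamma<1$, and Lemma 6 settles $\gamma=1$.

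For $\gamma>1$, put $S=T/\ell_T$. For every $\eta>0$,
$$(T-S|t|)_+\le q_T(t)\le\{(1+\eta)T-\eta S|t|\}_+.$$
As $x\to\infty$, $\operatorname{AGM}(1,x)\sim\pi x/(2\log x)$, so $\kappa(S)\sim1/(a\log S)$. Since $\log S\sim(1-1/\gamma)\log T$, Lemma 6 gives the stated asymptotics.

For $\gamma<2$, the stable density is positive, with $g(y)\asymp|y|^{-1-\gamma}$ and $g^{(j)}(y)=O(|y|^{-1-\gamma-j})$ at infinity (Zolotarev, 1986, Chapter 2). Thus (A.2) holds, and the risk formula follows from Theorem 1.

For $\gamma=2$, only the lower bound remains. Let $v=2\sigma^2$ be the error variance, and take $T$ and $\lambda$ as in the lower bound of part (i). Apply Lemmas 3 and 6 with $S=T^{1/2}/\log^2T$, so that $t_0=\kappa(S)T\sim2T/(a\log T)$. Put $\tilde p(x)=e^{x^2/(2v)}p(x)$. Then
$$\tilde p*g(y)=g(y)F_p(-iy/v),$$
and Jensen's inequality gives $\psi_0\ge cg$. By (S.3) and (S.8),
$$\int\frac{|\tilde p*g|^2}{\psi_0}\le Ce^{-2\lambda T}\int e^{CS(1+|y|)\log T}g(y)\,dy\le e^{-2\lambda T+o(T)}=o(1/n).$$
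Apply Lemma 4 and let $\theta\downarrow1/2$. ∎
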